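# Approaching the Centralized Greedy Ratio Without Communication or Coordination

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A team of $n$ indistinguishable agents is rewarded with the value of a nonnegative monotone submodular function on the union of their choices. Each agent picks at most $k$ of $m$ elements and cannot communicate. Malkomes et al. gave a strategy with approximation ratio $(1-1/e)^2\approx0.40$. We show that the agents can come within any $\epsilon>0$ of the centralized greedy ratio $1-(1-\frac1{nk})^{nk}$. Each agent computes the same sampling distribution deterministically, using $\mathrm{poly}(m,n,k)\,(1/\epsilon)^{O(\min\{n,1/\epsilon\})}$ value queries. In polynomial time this gives $1-1/e-O(\log\log m/\log m)$ for every team, and the full ratio $1-1/e$ for any fixed number of agents. We also prove that the exponent is optimal up to a constant factor among algorithms, even randomized ones, that lead the agents to a common distribution. The lower bound holds for small $\epsilon$ when $n\ge2$, $nk\ge\epsilon^{-2}$ and $m\ge(nk)^4$.

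**Keywords:** Cooperative agents, Submodular maximization, Symmetric strategies, Query complexity

## 1. INTRODUCTION

Consider a fleet of identical underwater vehicles sent to survey a site. They carry the same map and the same program, but they have no individual roles and cannot exchange messages. If they act deterministically, they all photograph the same places. They must therefore randomize, and they will sometimes duplicate each other's work. Foraging insects face a similar difficulty.

Malkomes, Lu, Hoffman, Garnett, Moseley and Mann [12] modeled this situation by $n$ agents who independently choose $k$ elements each and share the value $f$ of the union. For nonnegative monotone submodular $f$, their GREEDY-SAMPLING strategy samples from a greedy solution of size $K=nk$. Their analysis loses a factor $1-1/e$ to the greedy algorithm and a second such factor to duplication.

A central planner running the greedy algorithm has ratio
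$$\alpha_K=1-(1-1/K)^K>1-1/e.$$
We ask how closely the agents can approach $\alpha_K$, and how much computation this takes.

**Contributions:** We show that the second factor of $1-1/e$ can be removed, and we determine the cost of removing it. Throughout, $f$ is nonnegative, monotone and submodular, and is given by a value oracle.

- For every $n$, $k$ and $\epsilon\in(0,1/2]$, the agents can achieve ratio $\alpha_K-\epsilon$ by computing a distribution deterministically with $mK^3(1/\epsilon)^{O(\min\{n,1/\epsilon\})}$ queries (Theorem 3).
- In polynomial time they can achieve $\alpha_K-O(\log\log m/\log m)$, even within the restricted class of strategies used in [12]. With general strategies they can achieve $1-1/e$, with no error term, whenever $n$ is fixed (Corollary 1).
- Suppose that $\epsilon$ is small, $n\ge2$, $K\ge\epsilon^{-2}$ and $m\ge K^4$. Then any algorithm that leads the agents to a common distribution with ratio $1-1/e-\epsilon$ needs $(1/\epsilon)^{\Omega(\min\{n,1/\epsilon\})}$ queries, even if it is randomized (Theorem 4).

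In particular, when $n\ge\ln^2m$ and $K\le m^{1/4}$, the best ratio that such algorithms can reach with polynomially many queries is
$$1-\frac1e-\Theta\!\left(\frac{\log\log m}{\log m}\right).$$

## 2. RELATED WORK

The centralized ratio $\alpha_K$ is due to Nemhauser, Wolsey and Fisher [14]. No algorithm with polynomially many value queries beats $1-1/e$ by a constant [13]. We know of no published improvement of the ratio in [12]. Collet and Korman [5] study optimal symmetric strategies when each agent picks one site and values are additive. Gharesifard and Smith [10] study distinguishable agents who observe some earlier choices.

Our first algorithm descends from continuous greedy [4] and its measured variant [7]. The latter produces inclusion probabilities of the kind that independent sampling can realize. These algorithms estimate expectations by sampling, however, so two agents running them may obtain different distributions.

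The closest earlier work is the derandomization of measured continuous greedy by Buchbinder and Feldman [3]. It includes whole blocks of elements at random and computes the resulting expectations exactly, using $2^{O(1/\epsilon^4)}$ queries per evaluation. We take the idea of blocks from them. Although they do not consider the present problem, we regard the ratio $1-1/e-\epsilon$ for constant $\epsilon$ as implicit in their method. The contributions here are the optimal dependence on $\epsilon$ and $n$, the exact ratio for small teams, and the matching lower bound.

Our second algorithm is a non-oblivious local search, in the style of Filmus and Ward [8] and Buchbinder and Feldman [2]. For centralized maximization under a matroid constraint, that technique gives deterministic algorithms whose dependence on $\epsilon$ is $2^{O(1/\epsilon)}$ [2, 15]. Theorem 4 shows that this dependence is unattainable for large uncoordinated teams.

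Randomized algorithms that usually return one fixed answer are called pseudo-deterministic [9]. Our lower bound uses the standard device of hiding an optimal set [13]. It also uses the observation of Goldreich, Goldwasser and Ron [11] that changing rarely queried values cannot change the answer of a pseudo-deterministic algorithm.

## 3. PROBLEM DESCRIPTION

Let $\mathcal V$ be a ground set of size $m$. Call $f:2^{\mathcal V}\to\mathbb R$ *admissible* if it is nonnegative, monotone and submodular. Write $X+v$ for $X\cup\{v\}$, and set
$$K=nk,\qquad \rho=1-\frac1K,\qquad \mathrm{OPT}=\max_{|S|\le K}f(S),\qquad d(X)=\mathrm{OPT}-f(X).$$
The inequalities $\rho^K\le e^{-1-1/(2K)}$ and $\rho^{K-1}\ge1/e$ give
$$\frac1{11K}\le\alpha_K-\Big(1-\frac1e\Big)\le\frac1{eK}.\tag{1}$$

**Agent Strategies:** A *strategy* is a distribution $D$ over sets of at most $k$ elements. The agents draw $S_1,\dots,S_n$ independently from $D$, and the *reward* is $\mathbb E f(\bigcup_iS_i)$. A strategy is *multinomial* if it makes $k$ independent draws from one distribution $\pi$ on $\mathcal V$. This is the class considered in [12].

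**Planners:** Each agent finds its strategy by running a *planner*. This is an algorithm that receives $n$, $k$, $\mathcal V$ and a value oracle for $f$. As in [12], the agents are to arrive at the same strategy. We therefore require that for each admissible $f$ there is a strategy $D_f$ that the planner outputs with probability at least $2/3$. The planner has *ratio* $\alpha$ if the reward of $D_f$ is at least $\alpha\,\mathrm{OPT}$ for every admissible $f$. Query bounds refer to the worst case over all runs.

All planners that we construct are deterministic. Like GREEDY-SAMPLING, they break ties using a fixed order on $\mathcal V$. Allowing randomized planners only strengthens the lower bound.

We use the usual greedy inequality in the following form.

**LEMMA 1.** *There are elements $o_1,\dots,o_K$ such that $\frac1K\sum_l d(X+o_l)\le\rho\,d(X)$ for every $X\subseteq\mathcal V$.*

*Proof.* Let $O$ be a nonempty optimal set, and list it as $o_1,\dots,o_K$, with repetitions if necessary. Then $\sum_l[f(X+o_l)-f(X)]\ge f(X\cup O)-f(X)\ge d(X)$. □

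## 4. ALGORITHMS

We give one planner for large teams and one for small teams, and then combine them. Both choose each element for its value against a random union, so that they account for duplication while building the distribution.

### 4.1 Sampling from greedy blocks

Fix an integer $L$ with $2\le L\le K$, and set
$$s=L^2,\qquad b=\lceil K/L\rceil,\qquad \mu=\frac K{sb},\qquad p=\mu-\frac{\mu^2}2.$$
Note that $\mu\le1/L$ and $b/K\le2/L$.

The planner BLOCK-SAMPLING builds lists $B_1,\dots,B_s$ of $b$ elements each, with repetitions allowed. Let $J\subseteq\{1,\dots,s\}$ contain each index independently with probability $p$, and define
$$R_t=\bigcup_{j\in J,\ j\le t}B_j.$$
Let $\mathcal E_t$ be the event that $J$ has at most $3L$ indices below $t$. Once $B_1,\dots,B_{t-1}$ are known, the function
$$g_t(X)=\mathbb E\big[f(R_{t-1}\cup X)\,\mathbf 1_{\mathcal E_t}\big]$$
can be evaluated exactly with at most $(s+1)^{3L}$ queries.

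To build $B_t$, start with the empty list. Then, $b$ times, append an element $v\in\mathcal V$ that maximizes $g_t(B_t+v)$. The output is the multinomial strategy in which $\pi$ picks one of the $sb$ list entries uniformly at random.

**THEOREM 1.** *BLOCK-SAMPLING has ratio at least $1-\frac1e-\frac5{2L}$ and makes $mKL^{O(L)}$ queries.*

*Proof of Theorem 1.* There are $sb\le2LK$ greedy steps, each with $m$ evaluations. This gives the query bound. We bound the reward in three steps.

*Step 1: whole blocks.* Let $\Delta_t=\mathbb E\,d(R_t)$ and $\zeta=e^{-L}\mathrm{OPT}$. Since $sp\le L$, we have $\mathbb E\,2^{|J|}\le e^L$. Hence $\mathcal E_t$ fails with probability at most $e^L/8^L\le e^{-L}$. As $d\le\mathrm{OPT}$, it follows that
$$\mathbb E[d(R_{t-1})\mathbf 1_{\mathcal E_t}]\ge\Delta_{t-1}-\zeta.$$

By Lemma 1, after each greedy step the quantity $\mathbb E[d(R_{t-1}\cup B_t)\mathbf 1_{\mathcal E_t}]$ is at most $\rho$ times its previous value. Using monotonicity outside $\mathcal E_t$, we obtain for the completed list
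$$\mathbb E[f(R_{t-1}\cup B_t)-f(R_{t-1})]\ge(1-\rho^b)(\Delta_{t-1}-\zeta).$$
The event $t\in J$ has probability $p$ and is independent of $R_{t-1}$. With $\theta=p(1-\rho^b)$, we get
$$\Delta_t-\zeta\le(1-\theta)(\Delta_{t-1}-\zeta).$$
Therefore $\Delta_s\le(e^{-L}+e^{-s\theta})\mathrm{OPT}$. Since $1-\rho^b\ge\frac bK(1-\frac b{2K})$ and $s\mu b/K=1$,
$$s\theta\ge\Big(1-\frac\mu2\Big)\Big(1-\frac b{2K}\Big)\ge1-\frac3{2L}.$$
Thus $e^{-s\theta}\le\frac1e+\frac3{2L}$. Together with $e^{-L}\le1/L$, this gives
$$\mathbb Ef(R_s)\ge\Big(1-\frac1e-\frac5{2L}\Big)\mathrm{OPT}.$$

*Step 2: independent entries.* Let $R'$ keep each of the $sb$ entries independently with probability $p$. We claim that $\mathbb Ef(R')\ge\mathbb Ef(R_s)$. This is an instance of the sampling inequality of [6], and the proof is short.

Fix a set $X$ and a list $B=(v_1,\dots,v_b)$, and let $B'$ be the set of kept entries. Diminishing returns gives
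$$f(X\cup B')-f(X)\ge\sum_{l\text{ kept}}\big[f(X\cup\{v_1,\dots,v_l\})-f(X\cup\{v_1,\dots,v_{l-1}\})\big].$$
The right side has expectation $p[f(X\cup B)-f(X)]$, which is the expected gain from keeping the whole list with probability $p$. Apply this to one list at a time, conditioning on the contribution $X$ of the other lists. The claim follows.

*Step 3: exactly $K$ draws.* Let $\psi(j)$ be the expected value of $f$ on $j$ independent draws from $\pi$. The reward is $\psi(K)$. By diminishing returns, the increments of $\psi$ are nonincreasing. If $N$ is Poisson with mean $K$, Jensen's inequality therefore gives $\psi(K)\ge\mathbb E\psi(N)$.

With $N$ draws, each entry appears independently with probability $1-e^{-\mu}\ge p$. By monotonicity, $\mathbb E\psi(N)\ge\mathbb Ef(R')$. □

### 4.2 Improving bundles by local search

When $n$ is small, it is cheaper to let each agent pick a complete bundle of $k$ elements. Fix $\epsilon\in(0,1/2]$ and let $w=\max_vf(\{v\})$, so that $w\le\mathrm{OPT}\le Kw$. We may assume $w>0$. Set
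$$s=\lceil n^2/\epsilon\rceil,\qquad \eta=\frac{\epsilon w}{4ks}.$$

The planner BUNDLE-SEARCH starts with empty bundles $B_1,\dots,B_s$ and runs for $k$ rounds. Each round selects a vector $x\in\mathcal V^s$ and adds $x_i$ to $B_i$ for every $i$.

Let $(i_1,\dots,i_n)$ be a uniformly random ordered tuple of distinct indices in $\{1,\dots,s\}$. For $0\le j\le n$, define
$$R_j(x)=B_{i_1}\cup\dots\cup B_{i_n}\cup\{x_{i_1},\dots,x_{i_j}\}.$$
This is the union when only the first $j$ agents have received their new element. The round is guided by the potential
$$\Phi(x)=\sum_{j=1}^n\frac{\rho^{\,n-j}}j\,\mathbb Ef(R_j(x)),$$
with the convention $0^0=1$. Starting from a fixed vector, change one coordinate of $x$ whenever this raises $\Phi$ by more than $\eta$. The round ends when no such change exists. The final strategy picks one of the $s$ bundles uniformly at random.

**THEOREM 2.** *BUNDLE-SEARCH has ratio at least $\alpha_K-\epsilon$ and makes $mK^3(n/\epsilon)^{O(n)}$ queries.*

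*Proof of Theorem 2.* For later use, we allow the search to be guided by any function that is everywhere within $\eta/2$ of $\Phi$.

Since $0\le\Phi\le nKw$, a round makes $O(K^2s/\epsilon)$ changes. Finding a change takes at most $sm$ evaluations. An exact evaluation takes at most $ns^n$ queries. The total is $O(mK^3s^{n+2}/\epsilon)$, as claimed.

Let $x$ be the vector at the end of a round, and let $x^{i\to v}$ be $x$ with coordinate $i$ replaced by $v$. For every $v\in\mathcal V$,
$$\sum_{i=1}^s\big[\Phi(x^{i\to v})-\Phi(x)\big]\le2s\eta.\tag{2}$$

Changing coordinate $i$ affects $R_j$ only if $i$ is one of $i_1,\dots,i_j$. These $j$ positions are exchangeable. Because the indices are distinct, $R_j(x^{i_j\to v})=R_{j-1}(x)+v$. Hence
$$\sum_{i=1}^s\mathbb E\big[f(R_j(x^{i\to v}))-f(R_j(x))\big]=j\,\mathbb E\big[f(R_{j-1}(x)+v)-f(R_j(x))\big].$$

Substitute this into (2), average over $v=o_1,\dots,o_K$, and apply Lemma 1. With $\Delta_j=\mathbb E\,d(R_j(x))$, we obtain
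$$\sum_{j=1}^n\rho^{\,n-j}(\Delta_j-\rho\Delta_{j-1})\le2s\eta.$$
The sum telescopes, so $\Delta_n\le\rho^n\Delta_0+2s\eta$.

The value $\Delta_n$ of one round is the value $\Delta_0$ of the next. After $k$ rounds, the union of $n$ random bundles with distinct indices therefore has expected value at least
$$(1-\rho^K)\mathrm{OPT}-2ks\eta\ge(\alpha_K-\epsilon/2)\mathrm{OPT}.$$
The agents choose their indices independently, and two of them coincide with probability at most $\binom n2/s\le\epsilon/2$. Conditioned on no coincidence, their tuple is uniform among tuples of distinct indices. Since $f\ge0$, the reward is at least $(\alpha_K-\epsilon)\mathrm{OPT}$. □

### 4.3 Combining the two planners

**THEOREM 3.** *For all $n,k$ and $\epsilon\in(0,1/2]$, there is a deterministic planner with ratio at least $\alpha_K-\epsilon$ that makes*
$$mK^3\,(1/\epsilon)^{O(\min\{n,\,1/\epsilon\})}$$
*queries. A multinomial strategy with the same ratio can be found with $mK^3(1/\epsilon)^{O(1/\epsilon)}$ queries.*

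*Proof of Theorem 3.* Let $L=\lceil3/\epsilon\rceil$. Whenever $K\ge L$, Theorem 1 and (1) show that BLOCK-SAMPLING has ratio at least $\alpha_K-3/L\ge\alpha_K-\epsilon$.

For the first claim, use BLOCK-SAMPLING if $n\ge L$. Otherwise use BUNDLE-SEARCH, noting that $n=O(1/\epsilon)$ and $n/\epsilon\le\epsilon^{-4}$.

For the second claim, use BLOCK-SAMPLING if $K\ge L$. Otherwise run BUNDLE-SEARCH for $K$ agents of budget one. Its bundles are single elements, so it yields a distribution $\pi$ on $\mathcal V$. Each real agent then draws $k$ times from $\pi$. □

In both planners, the number of arithmetic operations is within a polynomial factor of the query bound.

**COROLLARY 1.**

*(a) A multinomial strategy with ratio $\alpha_K-O(\log\log m/\log m)$ can be computed deterministically in time polynomial in $m$ and $K$.*

*(b) A strategy with ratio at least $1-1/e$ can be computed deterministically with $m(2K)^{O(n)}$ queries.*

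*Proof of Corollary 1.* For (a), take $\epsilon=\ln\ln m/\ln m$ in Theorem 3, for large $m$. For (b), take $\epsilon=1/(11K)$ in Theorem 2 and apply (1). □

For $k=1$, the term $\alpha_K$ cannot be increased even with unlimited computation. In the example $f(S)=|S|$, $m=n$ from [12], concavity bounds every reward by $\alpha_n\mathrm{OPT}$.

The exponential cost of BUNDLE-SEARCH comes only from averaging over all tuples. For functions with short descriptions, it can be removed by fixing a sample in advance, following Adleman [1].

**COROLLARY 2.** *Fix $n$, $k$, $\epsilon\in(0,1/2]$ and a family $\mathcal F$ of at most $2^N$ admissible functions on $\mathcal V$. There exists a list of tuples, of length polynomial in $m,K,N,1/\epsilon$, with the following property. When BUNDLE-SEARCH averages over this list, it runs in time polynomial in the same parameters and has ratio at least $\alpha_K-\epsilon$ on $\mathcal F$.*

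*Proof of Corollary 2.* Draw $H$ tuples independently. The quantity averaged in $\Phi$ lies in $[0,nKw]$, and $\eta/(nKw)=\epsilon/(4K^2s)$. Over all rounds, there are at most $km^{sk}$ choices of the bundles and $x$. By Hoeffding's inequality and a union bound, some
$$H=O\big(K^4s^2\epsilon^{-2}(N+sk\log(2m))\big)$$
makes all the estimates accurate to within $\eta/2$, for all $f\in\mathcal F$, with positive probability. The proof of Theorem 2 tolerates this error. □

Taking $\epsilon=1/(11K)$ gives ratio $1-1/e$ on $\mathcal F$ for every team size. The list must be built into the agents' program, and we do not construct it deterministically.

## 5. A MATCHING LOWER BOUND

We now return to arbitrary admissible functions. The following theorem applies to all strategies, multinomial or not.

**THEOREM 4.** *There are constants $c,\epsilon_0>0$ with the following property. Suppose $0<\epsilon\le\epsilon_0$, $n\ge2$, $K\ge\epsilon^{-2}$ and $m\ge K^4$. Then every planner with ratio at least $1-1/e-\epsilon$ makes more than $(1/\epsilon)^{c\min\{n,1/\epsilon\}}$ queries in the worst case.*

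We start from a function that depends only on cardinality and hide an optimal set in it. We then lower its values as far as we can without changing the planner's answer. If the agents often duplicate each other, they lose value directly. If they rarely do, their union is far from the sets that the planner inspects, and its value has been lowered.

### 5.1 A family of hard functions

We make no attempt to optimize constants. Take $\epsilon_0=e^{-72}$, and set
$$M=\min\Big\{n,\frac1{1200\epsilon}\Big\},\qquad \lambda=\frac MK,\qquad \gamma=\frac1{32M^2},\qquad \ell=2K\ln\frac1\epsilon.$$
Then $M\ge1$, $\lambda k\le1$ and $\ell\le K^2$. Call a set *small* if it has at most $\ell$ elements, and *large* otherwise.

A *penalty* is a function $\Lambda:2^{\mathcal V}\to\mathbb Z_{\ge0}$ such that $\Lambda(\emptyset)=0$ and $|\Lambda(T+v)-\Lambda(T)|\le1$ for all $T$ and $v$. Let $Z\subseteq\mathcal V$ contain each element independently with probability $\lambda$, and define
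$$h(Y)=\frac{|Y|}K-\gamma\,\mathbb E\Lambda(Y\cap Z).$$
On the interval $[0,K]$, define
$$A(j)=\begin{cases}e^{-j/K}&j\le\epsilon K,\\ e^{-\epsilon}(1+\epsilon-j/K)&j>\epsilon K.\end{cases}$$
The second piece is tangent to the first. Thus $A$ is positive, decreasing and convex, with $1-j/K\le A(j)\le e^{-j/K}$ and $A(K)\le\epsilon$.

For a set $O$ of $K$ elements, let
$$f_{O,\Lambda}(S)=1-\max\Big\{\epsilon,\ A(|S\cap O|)\,e^{-h(S\setminus O)}\Big\}.$$

**LEMMA 2.** *The function $h$ is increasing. The function $f_{O,\Lambda}$ is admissible, and it equals $1-\epsilon$ on $O$ and on every large set.*

*Proof.* Fix $Y$ and distinct elements $u,v\notin Y$. Put
$$\sigma=h(Y+u)-h(Y),\qquad \tau=h(Y+v)-h(Y),\qquad \xi=h(Y+u+v)-h(Y)-\sigma-\tau.$$
An element affects $\Lambda(\,\cdot\cap Z)$ only if it lies in $Z$. So every increment of $h$ is within $\gamma\lambda$ of $1/K$, and hence lies in $[\frac1{2K},1]$.

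Similarly, the second difference of $\Lambda(\,\cdot\cap Z)$ vanishes unless both $u$ and $v$ lie in $Z$. It is always at most $2$ in absolute value. Thus $|\xi|\le2\gamma\lambda^2=1/(16K^2)$.

The second difference of $e^{-h}$, divided by $e^{-h(Y)}$, equals
$$(1-e^{-\sigma})(1-e^{-\tau})-e^{-\sigma-\tau}(1-e^{-\xi})\ \ge\ \frac{\sigma\tau}4-|\xi|\ \ge\ 0.$$
Therefore $e^{-h}$ is decreasing and supermodular.

The product $P(S)=A(|S\cap O|)e^{-h(S\setminus O)}$ is also decreasing and supermodular. For two elements of $O$, use the convexity of $A$. For two elements outside $O$, use the supermodularity of $e^{-h}$. For one of each, the second difference is a product of two nonpositive first differences.

Since $P(\emptyset)=1$, the function $1-P$ is admissible, and so is its truncation at $1-\epsilon$. Finally, $P(O)=A(K)\le\epsilon$. For large $S$, we have $P(S)\le e^{-|S|/(2K)}<\epsilon$. □

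**LEMMA 3.** *Let $f$ and $f'$ be admissible. Suppose that the planner, run on $f$, queries a set on which they differ with probability less than $1/3$. Then $D_{f'}=D_f$.*

*Proof.* Use the same coins in both runs. On $f'$, the planner outputs $D_f$ with probability greater than $1/3$, and it outputs $D_{f'}$ with probability at least $2/3$. These two strategies must coincide. □

### 5.2 Defeating a planner

*Proof of Theorem 4.* Suppose that a planner makes at most $q=\epsilon^{-M/24}$ queries. We show that its ratio is less than $1-1/e-\epsilon$. This proves the theorem with $c=1/28800$.

Let
$$f_0(S)=1-\max\{\epsilon,e^{-|S|/K}\},$$
which is admissible, and let $D=D_{f_0}$. Draw $S_1,\dots,S_n$ independently from $D$ and independently of $Z$. Put $R=\bigcup_iS_i$.

*Step 1: hiding an optimal set.* Choose $O$ uniformly among the $K$-element sets, and let $t=\lfloor\epsilon K\rfloor+1\ge1/\epsilon$. For every small $Q$,
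$$\Pr[|Q\cap O|>\epsilon K]\le(\ell K/m)^t\le K^{-t}\le\epsilon^{2/\epsilon}.$$
Let $\chi(O)$ be the probability that the run on $f_0$ queries a small $Q$ with $|Q\cap O|>\epsilon K$. The average of $\chi(O)+\mathbb E|R\cap O|$ over $O$ is at most $q\epsilon^{2/\epsilon}+K^2/m<1/3$. Fix an $O$ for which this sum is less than $1/3$.

With the zero penalty, $f_{O,0}$ differs from $f_0$ only on small sets that meet $O$ in more than $\epsilon K$ elements. By Lemma 3, the planner's strategy for $f_{O,0}$ is $D$.

*Step 2: raising the penalty.* There are finitely many penalties, since $\Lambda(T)\le|T|$. Among those for which the planner's strategy for $f_{O,\Lambda}$ is $D$, choose one that maximizes $\sum_T\Lambda(T)$. Write $f=f_{O,\Lambda}$.

For small $Q$, let $\nu(Q)$ be the probability that the run on $f$ queries $Q$. For large $Q$, set $\nu(Q)=0$. Then $\sum_Q\nu(Q)\le q$. Call a set $W$ *watched* if $W=\emptyset$ or $\sum_{Q\supseteq W}\nu(Q)\ge1/3$. We claim that for every $T$,
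$$\Lambda(T)\ge\min_{W\text{ watched}}|T\setminus W|.\tag{3}$$

Suppose that $T$ is not watched, and increase $\Lambda(T)$ by one. If the result were a penalty, Lemma 2 would show that the new function differs from $f$ only on small supersets of $T$. By Lemma 3, the planner's strategy would still be $D$, contradicting maximality.

So the result is not a penalty. This means that some $T'$ differing from $T$ in one element has $\Lambda(T')=\Lambda(T)-1$. Repeating this step, we reach a watched set after at most $\Lambda(T)$ steps. This proves (3).

*Step 3: duplication or penalty.* We prove that
$$\mathbb Eh(R)\le1-9\epsilon.\tag{4}$$
Put $\beta=1-\mathbb E|R|/K\ge0$, so that $\mathbb Eh(R)=1-\beta-\gamma\,\mathbb E\Lambda(R\cap Z)$. If $\beta\ge9\epsilon$, then (4) holds. Assume from now on that $\beta<9\epsilon$.

We first show that $D$ puts little weight on any small set. Let $x_v=n\Pr[v\in S_1]$. Since $n\ge2$, Bernoulli's inequality gives, for every $a\in[0,1]$,
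$$(1-x_v/n)^n\ge\max\{0,1-x_v/2\}^2\ge1-a^2-(1-a)x_v.$$
The last expression is a tangent line to the convex function in the middle. Hence the numbers $x_v-1+(1-x_v/n)^n$ are nonnegative and at least $ax_v-a^2$. Their sum is $n\mathbb E|S_1|-\mathbb E|R|\le\beta K$. Taking $a=\sqrt\epsilon$, we find that every small $Q$ satisfies
$$\sum_{v\in Q}x_v\le\frac{\beta K}a+a\ell\le\sqrt\epsilon\,K\Big(9+2\ln\frac1\epsilon\Big)\le\epsilon^{1/3}K.\tag{5}$$

Next, let $S_i'=S_i\setminus\bigcup_{j<i}S_j$. These sets partition $R$. For $X\subseteq\mathcal V$, let $N(X)$ be the number of indices $i$ with $S_i'\cap Z\cap X\ne\emptyset$.

Every index counted by $N(\mathcal V)$ but not by $N(W)$ supplies a different element of $(R\cap Z)\setminus W$. So (3) gives
$$\Lambda(R\cap Z)\ge N(\mathcal V)-\max_{W\text{ watched}}N(W).\tag{6}$$

We bound the two terms separately. Since $\lambda|S_i'|\le1$, the set $Z$ meets a given $S_i'$ with probability at least $(1-1/e)\lambda|S_i'|$. Thus
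$$\mathbb EN(\mathcal V)\ge(1-1/e)(1-\beta)M\ge M/2.$$

For the second term, let $z=\epsilon^{-1/3}$ and fix a small $Q$. Given $S_1,\dots,S_n$, the events counted by $N(Q)$ are independent, because the sets $S_i'$ are disjoint. The $i$th event has probability at most $\lambda|S_i\cap Q|$. By the independence of the $S_i$ and by (5),
$$\mathbb Ez^{N(Q)}\le\prod_{i=1}^n\big(1+z\lambda\,\mathbb E|S_i\cap Q|\big)\le\exp\Big(z\lambda\sum_{v\in Q}x_v\Big)\le e^M.$$

Since $N$ is monotone, every watched $W$ satisfies
$$z^{N(W)}\le1+3\sum_Q\nu(Q)z^{N(Q)}.$$
The right side does not depend on $W$. We have $q=z^{M/8}$ and $\ln z\ge24$, so Jensen's inequality gives
$$\mathbb E\max_{W\text{ watched}}N(W)\le\frac{\ln(1+3qe^M)}{\ln z}\le\frac M8+\frac{3M}{\ln z}\le\frac M4.$$
By (6), $\gamma\,\mathbb E\Lambda(R\cap Z)\ge\gamma M/4=1/(128M)\ge9\epsilon$. This proves (4).

*Step 4: the reward.* Since $h$ is nonnegative and increasing, and $A(j)\ge1-j/K$,
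$$1-f(R)\ge\Big(1-\frac{|R\cap O|}K\Big)e^{-h(R)}\ge e^{-h(R)}-\frac{|R\cap O|}K.$$
Step 1 gives $\mathbb E|R\cap O|/K\le\epsilon$. By Jensen's inequality and (4),
$$\mathbb Ef(R)\le1-\frac{1+9\epsilon}e+\epsilon<1-\frac1e-2\epsilon.$$
On the other hand, $\mathrm{OPT}\ge f(O)=1-\epsilon$, so $(1-\frac1e-\epsilon)\mathrm{OPT}\ge1-\frac1e-2\epsilon$. Since $D_f=D$, the planner's ratio is less than $1-1/e-\epsilon$. □

Both parts of Corollary 1 are therefore tight in the following sense.

**COROLLARY 3.**

*(a) Fix $C\ge2$. Let $m$ be sufficiently large, $n\ge\ln^2m$ and $K\le m^{1/4}$. The best ratio of a planner with at most $m^C$ queries is $1-1/e-\Theta(\log\log m/\log m)$, where the constants may depend on $C$.*

*(b) Let $K$ be sufficiently large, $k\ge n\ge2$ and $m\ge K^4$. A planner with ratio $1-1/e$ needs $K^{\Omega(n)}$ queries.*

*Proof of Corollary 3.* For (a), set $\epsilon=a\ln\ln m/\ln m$ for a constant $a>0$. Then $\epsilon^{-1}\ln(1/\epsilon)=(1/a+o(1))\ln m$. For large $a$, the planner of Theorem 3 makes at most $m^2$ queries. For $a<c/C$, Theorem 4 applies and requires more than $m^C$ queries.

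For (b), take $\epsilon=K^{-1/2}$ in Theorem 4 and note that $n\le\sqrt K$. □

## 6. CONCLUSION

For monotone submodular rewards, agents who neither communicate nor share randomness can come arbitrarily close to the centralized greedy ratio. This raises the polynomial-time guarantee from $(1-1/e)^2$ to $1-1/e-o(1)$, and to $1-1/e$ for teams of fixed size. In the range covered by Theorem 4, agreeing on a distribution with error $\epsilon$ costs $(1/\epsilon)^{\Theta(\min\{n,1/\epsilon\})}$ queries, up to polynomial factors.

The lower bound concerns agents who agree on an explicit distribution. It does not cover protocols in which private coins lead the agents to different distributions and only their mixture performs well. Whether such a protocol can attain exactly $1-1/e$ in polynomial time for every team size remains open.

## REFERENCES

[1] L. Adleman. Two theorems on random polynomial time. In *FOCS*, 1978.

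[2] N. Buchbinder and M. Feldman. Deterministic algorithm and faster algorithm for submodular maximization subject to a matroid constraint. In *FOCS*, 2024. arXiv:2408.03583.

[3] N. Buchbinder and M. Feldman. Extending the extension: Deterministic algorithm for non-monotone submodular maximization. In *STOC*, 2025. arXiv:2409.14325.

[4] G. Călinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 40(6), 2011.

[5] S. Collet and A. Korman. Intense competition can drive selfish explorers to optimize coverage. arXiv:1805.01319, 2018.

[6] U. Feige, V. S. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4), 2011.

[7] M. Feldman, J. Naor, and R. Schwartz. A unified continuous greedy algorithm for submodular maximization. In *FOCS*, 2011.

[8] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2), 2014.

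[9] E. Gat and S. Goldwasser. Probabilistic search algorithms with unique answers and their cryptographic applications. *ECCC*, TR11-136, 2011.

[10] B. Gharesifard and S. L. Smith. Distributed submodular maximization with limited information. arXiv:1706.04082, 2017.

[11] O. Goldreich, S. Goldwasser, and D. Ron. On the possibilities and limitations of pseudodeterministic algorithms. In *ITCS*, 2013.

[12] G. Malkomes, K. Lu, B. Hoffman, R. Garnett, B. Moseley, and R. Mann. Cooperative set function optimization without communication or coordination. In *AAMAS*, pages 1109–1118, 2017.

[13] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3), 1978.

[14] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions – I. *Mathematical Programming*, 14(1), 1978.

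[15] T. Terao. Nearly-linear query algorithm for submodular maximization subject to a matroid constraint. arXiv:2611.05021, 2026.
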